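\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Characterizations of Distributions by Finitely Many Product Moments of Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Too--Lin theorem singles out the uniform law by one identity between moments of order statistics. We ask which laws admit such an identity when product moments are allowed. For non-degenerate laws whose quantile function is analytic on the closed unit interval, it is shown that an identity exists if and only if the incomplete product moments are linearly dependent. A local form of this condition is necessary wherever the density is continuous and positive, but the condition is not sufficient for $C^\infty$ densities. Without restrictions on the support, identities are obtained for all Pearson laws and for all laws that have finite moments of every order and a polynomial Stein operator. The Gumbel and lognormal laws have no such identity, and a Weibull law has one exactly when its shape parameter is rational. For positive analytic densities on a compact interval that meet the criterion, the resulting tests can have local Bahadur efficiency positive against all regular alternatives and arbitrarily close to one against any given one.
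\end{abstract}

{\small keywords: characterization, product moments of order statistics, iterated integrals, Stein operators, Bahadur efficiency.

MSC(2020): 62E10, 62G30, 62G10, 12H05}

\section{Introduction}

Moments of order statistics are a classical tool for characterizing distributions. Their means, taken over all sample sizes, determine any integrable law \cite{hoeffding}, and so do many infinite subfamilies, see e.g. \cite{arnold}. The characterization of the normal law by covariances of order statistics in \cite{govindarajulu} also uses infinitely many sample sizes.

For goodness-of-fit testing it is much better to have a single identity from one sample size, since it gives a consistent test at once. A few are known, see e.g. \cite{lin}, \cite{toolin}, \cite{papathanasiou}. They were found one at a time, as equality cases of Cauchy--Schwarz type inequalities. Hashimoto and Shirahata \cite{hashimoto} built a uniformity test on Papathanasiou's identity, which contains a product moment. Milo\v sevi\'c \cite{milosevic} built tests on the Too--Lin identity and showed that they have high Bahadur efficiency. Nikitin \cite[Sec.~9.5]{nikitin} lists the efficiency of tests based on moment characterizations among the directions for further research. To our knowledge it has not been determined which laws have such characterizations at all.

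In this paper we answer this question for non-degenerate laws whose quantile function is analytic on $[0,1]$. These include all laws with a positive analytic density on a compact interval. A finite characterization exists exactly when the incomplete product moments satisfy a linear relation. We also decide the question for many standard families outside this class. The answer is positive for the normal, gamma, Student and logistic laws, negative for the Gumbel and lognormal laws, and for the Weibull law it depends on whether the shape parameter is rational.

Product moments are iterated integrals, and the closest earlier results are stated in that language. For limits of binary words, whose subsequence densities are integrals of the same kind, piecewise polynomial limits are determined by finitely many densities \cite{han}; see \cite{lovasz} for graph limits. We borrow from these papers the device of enforcing an equation by integrating its square. Relations between iterated integrals along a path are studied in \cite{preiss}. They also describe abnormal curves in nilpotent groups, see \cite{ledonne}, \cite{hakavuori}, and our necessity proof adapts the endpoint map argument of that theory. The main new step is the converse. A relation only says that a competing law solves a nonlinear Volterra equation, which may be singular and may have many solutions. We remove all of them by a duality argument.

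In Section \ref{sec:criterion} we prove the criterion and show that analyticity cannot be replaced by smoothness. Section \ref{sec:standard} treats the standard families. In Section \ref{sec:tests} we turn to the tests and their efficiency.

\section{Characterization Criterion}\label{sec:criterion}

Let $X_{1:m}\le\dots\le X_{m:m}$ be the order statistics of an i.i.d. sample from a d.f. $G$. For a word $r=r_1\dots r_m$ of non-negative integers, the \emph{product moment} and the \emph{incomplete product moment} are
\[
\mu_r(G)=E_G\prod_{i=1}^m X_{i:m}^{r_i},\qquad
\mu_r(G;t)=E_G\Big(\mathbf 1\{X_{m:m}\le t\}\prod_{i=1}^m X_{i:m}^{r_i}\Big).
\]
We call $F$ \emph{finitely characterized} if there is a finite list of product moments, all finite for $F$, such that no other law on $\mathbb R$ has the same values of these moments.

Denote by $Q_G$ the quantile function of $G$. For a function $Q$ on $(0,1)$ put $M_\emptyset=1$ and
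\[
M_r[Q](v,u)=\int_{v<u_1<\dots<u_m<u}\ \prod_{i=1}^m Q(u_i)^{r_i}\,du_1\dots du_m .
\]
We omit $v$ when $v=0$, and $Q$ when it is clear. Then $\mu_r(G)=m!\,M_r[Q_G](1)$ and $\mu_r(G;t)=m!\,M_r[Q_G](G(t))$. In particular, $\mu_r(G)$ is finite if $E_G|X|^{\max r_i}<\infty$. We use three standard rules:
\begin{align}
\partial_u M_{rj}(v,u)&=Q(u)^jM_r(v,u),\label{der}\\
M_r(v,u)&=\sum_{r=ab}M_a(v,w)M_b(w,u),\label{chen}\\
M_aM_b&=\sum_{r\text{ a shuffle of }a,b}M_r.\label{shuffle}
\end{align}
Here $rj$ and $ab$ are concatenations, and shuffles are counted with multiplicity.

A \emph{moment functional} is a finite sum $c+\sum c_r\mu_r(G)$. By \eqref{shuffle} these functionals form an algebra. Since $\mu_0=1$, each of them is the expectation of a polynomial in the order statistics of one sample. A finite characterization can therefore be written as the single linear identity obtained by expanding $\sum_r(\mu_r(G)-\mu_r(F))^2=0$. The Too--Lin identity is the expansion of $\int_0^1u^{k-1}(1-u)^{m-k}(Q_G(u)-u)^2du=0$.

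Let $W_2(G,F)=\|Q_G-Q_F\|_2$ be the Wasserstein distance. Our main result is the following.

\begin{theorem}\label{main}
Let $F$ be a non-degenerate law whose quantile function extends analytically to a neighbourhood of $[0,1]$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $F$ is finitely characterized.
\item[(b)] The functions $t\mapsto\mu_r(F;t)$ are linearly dependent over $\mathbb R$.
\item[(c)] There are $d\ge1$ and a moment functional $\Lambda$, with all exponents at most $2d$, such that $\Lambda(F)=0$ and $\Lambda(G)\ge W_2^4(G,F)$ for every law $G$ with $E_GX^{2d}<\infty$.
\end{itemize}
\end{theorem}

Clearly (c) implies (a). For the other implications we need a convenient form of (b).

\begin{lemma}\label{minimal}
Let $Q$ be continuous on $[v,w]$ and let the functions $M_r=M_r(v,\cdot)$ be linearly dependent there. Then there are finitely many polynomials $p_r$ such that, on $[v,w]$,
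\begin{equation}\label{relation}
\sum_rp_r(Q)M_r\equiv0,\qquad B:=\sum_rp_r'(Q)M_r\not\equiv0 .
\end{equation}
\end{lemma}

\textbf{Proof.} Give the term $Q^jM_r$ the weight $j+\sum_i(r_i+1)$. Among the relations $\sum p_r(Q)M_r\equiv0$ in which not all $p_r$ are zero, choose one whose largest weight is minimal. If all $p_r$ were constant, \eqref{der} would give a non-trivial relation of smaller weight. Hence some $p_r'$ is not zero, and $B\not\equiv0$ by minimality. \hfill$\Box$

\subsection{Necessity}

This part needs no assumption on the support or on the tails.

\begin{theorem}\label{necessity}
Let $F$ be finitely characterized, and let $Q=Q_F$ have a continuous positive derivative on $[v,w]\subset(0,1)$. Then the functions $M_r(v,\cdot)$ are linearly dependent on $[v,w]$. Moreover, $Q$ is analytic on a dense open subset of $[v,w]$.
\end{theorem}

\textbf{Proof.} Suppose that the functions are independent, and fix $m,d\ge1$. We construct $G\ne F$ that shares with $F$ all finite product moments with length at most $m$ and exponents at most $d$.

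We work in the algebra of polynomials in non-commuting variables $e_0,\dots,e_d$, in which products of more than $m$ variables are set to zero. Put $\mathbf e(x)=\sum_jx^je_j$ and
\[
S(u)=\sum_rM_r(v,u)\,e_{r_1}\cdots e_{r_l},\qquad
\mathrm{ad}_rY=[e_{r_1},[\dots[e_{r_l},Y]\dots]],
\]
where $l$ is the length of $r$. By \eqref{der}, $S'=S\,\mathbf e(Q)$ and $S(v)=1$. Hence $(SYS^{-1})'=S[\mathbf e(Q),Y]S^{-1}$ for fixed $Y$, and iteration gives
\begin{equation}\label{Ad}
S(u)YS(u)^{-1}=\sum_rM_r(v,u)\,\mathrm{ad}_rY .
\end{equation}
Let $\mathfrak h$ be the span of all $\mathrm{ad}_re_j$ with $j\ge1$. It is an ideal of the nilpotent Lie algebra generated by $e_0,\dots,e_d$, so $\exp\mathfrak h$ is a Lie group with Lie algebra $\mathfrak h$.

For $\eta\in C_c^\infty(v,w)$, let $S_\eta$ correspond to $Q+\eta$, and put $Z_\eta=S_\eta S^{-1}$. Then
\[
Z_\eta'=Z_\eta\cdot S\big(\mathbf e(Q+\eta)-\mathbf e(Q)\big)S^{-1},\qquad Z_\eta(v)=1 .
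\]
The second factor lies in $\mathfrak h$ by \eqref{Ad}, so $Z_\eta(w)\in\exp\mathfrak h$. The differential at zero of the map $\eta\mapsto\log Z_\eta(w)\in\mathfrak h$ is
\[
\eta\mapsto\int_v^w\eta\,S\,\mathbf e'(Q)S^{-1}du .
\]
Let a linear functional $\lambda$ on $\mathfrak h$ vanish on its range. By \eqref{Ad},
\[
\sum_r\sum_{j\ge1}j\,\lambda(\mathrm{ad}_re_j)\,Q^{j-1}M_r\equiv0 .
\]
Integration turns $Q^{j-1}M_r$ into $M_{r(j-1)}$, so independence gives $\lambda=0$. Thus the differential is onto.

It remains onto on some finite-dimensional space of functions $\eta$ of dimension greater than $\dim\mathfrak h$. By the implicit function theorem, this space contains arbitrarily small $\eta\ne0$ with $S_\eta(w)=S(w)$. For small $\eta$, the function $Q+\eta$ is the quantile function of a law $G\neq F$. Split the integral $M_r(0,1)$ according to which variables lie in $(0,v)$, $(v,w)$ and $(w,1)$, as in \eqref{chen}. Only the middle integrals involve $\eta$, and their values are unchanged. Absolute convergence is also preserved, because the middle integrals of the absolute values are finite and positive for both laws. So $\mu_r(G)=\mu_r(F)$ for the required words. As $m$ and $d$ are arbitrary, $F$ is not finitely characterized, a contradiction.

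For the last claim, apply the first one and Lemma \ref{minimal} to an arbitrary subinterval. Near a point where $B\ne0$, the implicit function theorem expresses $Q$ as an analytic function of finitely many $M_r$. We may take the set of these words closed under prefixes. Then \eqref{der} is an analytic system of differential equations for these $M_r$. So they are analytic near that point, and so is $Q$. \hfill$\Box$

\medskip
\textbf{Proof of (a)$\Rightarrow$(b).} Choose $[v,w]\subset(0,1)$ on which $Q_F'>0$. By \eqref{chen}, the families $M_r(0,\cdot)$ and $M_r(v,\cdot)$, over all words with bounded length and letters, are related by a triangular matrix with unit diagonal. By Theorem \ref{necessity}, the $M_r(0,\cdot)$ are dependent on $[v,w]$, and by analyticity on $[0,1]$. Setting $u=0$ shows that the empty word does not occur in the relation. \hfill$\Box$

\subsection{Sufficiency}

The function $B$ in \eqref{relation} may have zeros, so uniqueness theorems for Volterra equations do not apply. We use instead a Volterra version of the index theorem for analytic differential operators (see \cite{malgrange}).

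\begin{lemma}\label{fredholm}
Let $B\not\equiv0$ and $g$ be real analytic near $[0,1]$, and let $\kappa$ be real analytic near $[0,1]^2$. Put
\[
\mathcal L^*\psi(v)=B(v)\psi(v)+\int_v^1\kappa(u,v)\psi(u)\,du .
\]
\begin{itemize}
\item[(i)] There is $J$ such that every polynomial equals $\mathcal L^*\psi+T$ on $[0,1]$, for some continuous $\psi$ and some polynomial $T$ of degree at most $J$.
\item[(ii)] For every $\varepsilon>0$ there are a polynomial $T$ and a continuous $\psi$ such that $g=\mathcal L^*\psi+T$ and $|\psi|\le\varepsilon$ on $[0,1]$.
\end{itemize}
\end{lemma}

\textbf{Proof.} Let $\Omega\subset\mathbb C$ be the interior of an ellipse with foci $0$ and $1$. Choose it so that $B$ and $g$ are holomorphic near $\overline\Omega$, $\kappa$ is holomorphic near $\overline\Omega\times\overline\Omega$, and $B$ has no zero on $\partial\Omega$. Let $\mathcal H$ be the Banach space of functions continuous on $\overline\Omega$ and holomorphic in $\Omega$, with the supremum norm. Polynomials are dense in $\mathcal H$.

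Multiplication by $B$ is injective on $\mathcal H$, and its range is given by finitely many vanishing conditions at the zeros of $B$. The integral operator, taken along segments, maps the unit ball into a bounded, uniformly Lipschitz family, so it is compact. Hence $\mathcal L^*$ is a Fredholm operator on $\mathcal H$, and its range is closed and of finite codimension. By density, for some $J$ the map $(\psi,T)\mapsto\mathcal L^*\psi+T$, with $\deg T\le J$, is onto $\mathcal H$. This gives (i).

By the open mapping theorem, every $g_1\in\mathcal H$ has such a representation with $\|\psi\|\le C\|g_1\|$. For (ii), take $g_1=g-T_0$, where $T_0$ is a polynomial with $\|g-T_0\|\le\varepsilon/C$. Taking real parts on $[0,1]$ makes $\psi$ and $T$ real. \hfill$\Box$

\medskip
\textbf{Proof of (b)$\Rightarrow$(c).} Write $Q=Q_F$ and take the relation \eqref{relation} on $[0,1]$. Let $d\ge1$ bound the letters of its words and the degrees of the $p_r$. For $G$ with $E_GX^{2d}<\infty$ put
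\[
D=Q_G-Q,\qquad\rho=\int_0^1(D^2+D^{2d})\,du,\qquad R_G=\sum_rp_r(Q_G)M_r[Q_G].
\]
By \eqref{shuffle} and \eqref{der}, $\|R_G\|_2^2$ is a moment functional with exponents at most $2d$, and it vanishes at $F$. The constants below do not depend on $G$.

Let $\phi(x)=x^2+x^{2d}$ and $\Lambda_1(G)=E_G\phi(X)-E_F\phi(X)$. The polynomial $(z+1)^{2d}-z^{2d}-2dz^{2d-1}$ is positive by strict convexity, so it is at least some $c\in(0,1]$. By homogeneity,
\begin{equation}\label{bregman}
\Lambda_1(G)\ge c\rho+\int_0^1\phi'(Q)D\,du .
\end{equation}
The last integral is $O(\rho^{1/2})$. So there is $\rho_0$ such that
\begin{equation}\label{large}
\Lambda_1(G)\ge c\rho/2\quad\text{whenever }\rho\ge\rho_0 .
\end{equation}

Now let $\rho\le\rho_0$. For $j\le d$ write $Q_G^j=Q^j+jQ^{j-1}D+\epsilon_j$. Since $Q$ is bounded, the three terms have $L^1$ norms $O(1)$, $O(\rho^{1/2})$ and $O(\rho)$. The function $Q_G^jM_r[Q_G]$ is multilinear in $Q_G^j,Q_G^{r_1},Q_G^{r_2},\dots$, and this multilinear map is bounded in $L^1$ by the product of the $L^1$ norms of its arguments. Expanding, and using $R_F=0$, we obtain
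\begin{equation}\label{linear}
\|R_G-\mathcal LD\|_1\le C_1\rho,\qquad
\mathcal LD(u)=B(u)D(u)+\int_0^u\kappa(u,v)D(v)\,dv,
\end{equation}
where
\[
\kappa(u,v)=\sum_rp_r(Q(u))\sum_{r=ajb}jQ(v)^{j-1}M_a(0,v)M_b(v,u).
\]
The inner sum runs over the positions of the letters $j\geq1$ in $r$. The functions $B$ and $\kappa$ extend analytically because $Q$ does, and the adjoint of $\mathcal L$ is the operator of Lemma \ref{fredholm}.

Apply part (ii) of that lemma with $g=\phi'(Q)$ and $\varepsilon=\min\{1,c/(2C_1)\}$. Put $\Lambda_2(G)=\int_0^1TD\,du$. Since $T$ is a polynomial, this is a moment functional. By \eqref{linear},
\[
\Big|\int_0^1\phi'(Q)D\,du\Big|=\Big|\Lambda_2(G)+\int_0^1\psi\,\mathcal LD\,du\Big|
\le|\Lambda_2(G)|+\|R_G\|_2+c\rho/2 .
\]
Together with \eqref{bregman} this gives
\[
c\rho/2\le|\Lambda_1(G)|+|\Lambda_2(G)|+\|R_G\|_2 .
\]
By \eqref{large}, the same inequality holds for $\rho\ge\rho_0$. Therefore the moment functional
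\begin{equation}\label{Lambda}
\Lambda(G)=12c^{-2}\big(\Lambda_1(G)^2+\Lambda_2(G)^2+\|R_G\|_2^2\big)
\end{equation}
vanishes at $F$ and satisfies $\Lambda(G)\ge\rho^2\ge W_2^4(G,F)$. This completes the proof of Theorem \ref{main}. \hfill$\Box$

\medskip
Suppose that a law has a positive analytic density on an open interval. By \eqref{chen} and analytic continuation, dependence of the $M_r(v,\cdot)$ does not depend on the segment $[v,w]$ chosen in the corresponding range of $u$. An affine change of $u$ only multiplies each $M_r$ by a constant. Hence, if the law or one of its truncations to a compact subinterval is finitely characterized, then all these truncations are.

\subsection{The role of analyticity}

The next example uses the idea behind Rubel's universal differential equation \cite{rubel}.

\begin{theorem}
There is a law on $[0,1]$ with a positive $C^\infty$ density that satisfies (b) and is not finitely characterized.
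\end{theorem}

\textbf{Proof.} Let $\beta(s)=\exp(-1/((s-1)(2-s)))$ on $(1,2)$ and $\beta=0$ elsewhere. Put
\[
Y(u)=\sum_{n\ge1}a_n\beta(2^nu),\qquad Q(u)=u+Y''(u).
\]
If the $a_n$ are small enough, then $Q\in C^\infty[0,1]$ and $Q'>0$.

For $y(u)=a\beta(cu)$, the three quantities $u$, $y'/y$, $y''/y$ are rational functions of $(u,c)$, so they are algebraically dependent. Multiplying the relation by a high power of $y$, we get a polynomial $P\ne0$ with $P(u,Y,Y',Y'')\equiv0$ on $[0,1]$. Substitute $u=M_0$, $Y''=Q-u$, $Y'=M_1-u^2/2$ and $Y=M_{1\,0}-u^3/6$. By \eqref{shuffle} the result has the form $\sum p_r(Q)M_r\equiv0$. Not all $p_r$ vanish, since otherwise every smooth $Y$ with $Y(0)=Y'(0)=0$ would solve $P=0$. Integration gives (b).

Each $M_r(2^{-L},1)$ is a polynomial in $a_1,\dots,a_L$. Choose the $a_n$ algebraically independent over the countable field generated by the coefficients of all these polynomials. Given $m$ and $d$, let $L$ exceed the number of words with length at most $m$ and letters at most $d$. The map that sends $(a_1,\dots,a_L)$ to the corresponding $M_r(2^{-L},1)$ attains its largest rank at the chosen point. By the constant rank theorem, this point is not isolated in its fibre. By \eqref{chen}, nearby points of the fibre give other laws with the same product moments for all these words. \hfill$\Box$

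\section{Standard Distributions}\label{sec:standard}

Most standard laws have unbounded support or singular endpoints, so Theorem \ref{main} does not cover them. We prove sufficiency for three classes separately, and obtain negative results from Theorem \ref{necessity}.

\subsection{Laws with a finite characterization}

\begin{theorem}\label{positive}
The law $F$ is finitely characterized in each of the following cases.
\begin{itemize}
\item[(i)] $F$ has finite moments of all orders, and there is a non-zero linear differential operator $A$ with polynomial coefficients such that $E_FA\psi(X)=0$ for all $\psi\in C_c^\infty(\mathbb R)$.
\item[(ii)] $F$ is concentrated on an open interval $\Delta$, where it has a smooth positive density $f$ with $f'/f$ rational.
\item[(iii)] $E_F|X|^\delta<\infty$ for some $\delta>0$, and $Q_F$ is a smooth solution on $(0,1)$ of a non-trivial homogeneous linear differential equation with polynomial coefficients.
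\end{itemize}
\end{theorem}

An operator as in (i) is called a polynomial Stein operator, see e.g. \cite{gaunt}. Case (ii) contains the whole Pearson system, including its heavy-tailed members.

\medskip
\textbf{Proof.} Let $A\neq0$ have order $k$ and polynomial coefficients. For a locally finite signed measure $\nu$ on an open interval, write $A^*\nu=0$ if $\int A\psi\,d\nu=0$ for all smooth $\psi$ with compact support in that interval. Such measures form a finite-dimensional space. Indeed, away from the zeros of the leading coefficient they have densities solving a linear equation of order $k$, and at these zeros they can only have atoms.

Put $\psi_{s,t}(x)=(x-s)_+^{k+1}(t-x)_+^{k+1}$. Then $A\psi_{s,t}(x)=\pi(s,x,t)\mathbf 1\{s<x<t\}$ for a polynomial $\pi$, and this function is continuous. We claim that
\begin{equation}\label{twopoint}
A^*\nu=0\iff\int A\psi_{s,t}\,d\nu=0\ \text{ for all $s<t$ in the interval.}
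\end{equation}
The direct implication follows by smoothing. Conversely, let $t$ lie to the right of the support of $\psi$, and put $\chi(x)=\psi(x)/(t-x)^{k+1}$. Taylor's formula gives $\psi=\int\chi^{(k+2)}(s)\psi_{s,t}\,ds/(k+1)!$, which proves \eqref{twopoint}.

In case (ii), write $f'/f=p/q$ in lowest terms and take $A\psi=(q\psi)'+p\psi$. Then $A^*F=0$ on $\Delta$, and $q$ has no zero there. At an infinite end of $\Delta$, either $xf'/f\to-\infty$, or $f\sim C|x|^\gamma$ with $\gamma<-1$. So in all three cases $E_F|X|^\delta<\infty$ for some $\delta>0$, and
\begin{equation}\label{tail}
|Q_F(u)|\le C(u(1-u))^{-1/\delta}.
\end{equation}

In cases (i) and (ii) consider
\[
\Lambda_A(G)=\iint_{s<t}G(s)^N(1-G(t))^N\Big(\int A\psi_{s,t}\,dG\Big)^2ds\,dt .
\]
Let $m=2N+2$. The integrand is a multiple of an expectation over the event that $N$ observations are at most $s$, two lie in $(s,t]$, and $N$ exceed $t$. Hence
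\[
\Lambda_A(G)=\frac{2(N!)^2}{m!}\,E_G\int_{X_{N:m}}^{X_{N+1:m}}\!\int_{X_{N+2:m}}^{X_{N+3:m}}\pi(s,X_{N+1:m},t)\,\pi(s,X_{N+2:m},t)\,dt\,ds .
\]
The double integral is a polynomial in four central order statistics, whose degree is at most an even number $d_0$ independent of $N$. Put on the list all product moments of these four statistics of total degree at most $d_0$. Their finiteness justifies the use of Fubini's theorem, and by \eqref{tail} they are finite for $F$ when $N$ is large.

If $G$ shares them, then $\Lambda_A(G)=\Lambda_A(F)=0$. By \eqref{twopoint}, $A^*G=0$ on $(\alpha,\beta)$, where $\alpha\le\beta$ are the endpoints of the support of $G$.

\emph{Case (i).} The distribution $\psi\mapsto\int A\psi\,dG$ on $\mathbb R$ has order at most $k$ and is supported in $\{\alpha,\beta\}\cap\mathbb R$. So it is a combination of derivatives of order at most $k$ at these points. Add enough ordinary moments to the list. By a cut-off argument, its value on a polynomial $\psi$ of degree at most $2k+1$ is then $E_GA\psi=E_FA\psi=0$. Hermite interpolation gives $A^*G=0$ on $\mathbb R$.

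Let $\mathcal Y_j$ be the space of finite signed measures with $A^*\nu=0$ on $\mathbb R$ and $\int|x|^jd|\nu|<\infty$. These finite-dimensional spaces decrease, so they are constant from some $j_0$ on. After adding $EX^{2j_0}$ to the list, we have $G\in\mathcal Y_{j_0}$. Every product moment extends to a polynomial function on $\mathcal Y_{j_0}$. All the equations $\mu_r(G)=\mu_r(F)$ together imply $G=F$, since they determine $\int u^jQ_G\,du$ for every $j$. By Hilbert's basis theorem, finitely many of them suffice.

\emph{Case (ii).} On $\Delta\cap(\alpha,\beta)$ we have $G=c_0+c_1F$. So $G(Q_F(u))-u$ is negative, affine and positive on three consecutive, possibly empty, intervals. Since $Q_G(u)\le Q_F(u)$ exactly when $G(Q_F(u))\ge u$, there is a polynomial $T\ne0$ of degree at most three with $T\cdot(Q_G-Q_F)\ge0$ a.e. Add to the list the means of the four central order statistics of a sample of size $2N+4$. Then
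\[
\int_0^1u^N(1-u)^NT(u)\big(Q_G(u)-Q_F(u)\big)\,du=0,
\]
and so $G=F$.

\emph{Case (iii).} Let $A$ be the adjoint of the operator that annihilates $Q_F$. We have
\[
\iint_{0<s<t<1}s^N(1-t)^N\Big(\int Q_G\,A\psi_{s,t}\,du\Big)^2ds\,dt=\iint_{0<v<w<1}P(v,w)Q_G(v)Q_G(w)\,dv\,dw,
\]
where $P$ is a polynomial divisible by $v^N(1-w)^N$. For a suitable $m$, this is a combination of the moments $EX_{i:m}X_{j:m}$ with $N<i<j\le m-N$. By \eqref{tail} they are finite for $F$ when $N$ is large. If $G$ shares them, then by \eqref{twopoint} the difference $Q_G-Q_F$ lies in a fixed finite-dimensional space. The functionals $D\mapsto\int u^{N+j}(1-u)^ND\,du$, $j\ge0$, separate those elements of this space on which they are all defined. So finitely many of them do. They are multiples of means of order statistics, which we add to the list. \hfill$\Box$

\medskip
The operator in (i) exists whenever the density $f$ solves, outside a finite set, a non-trivial linear differential equation $Lf=0$ with polynomial coefficients. Indeed, the distribution $Lf$ then has finite support, so $qLf=0$ for some polynomial $q\ne0$, and we take $A=(qL)^*$. This applies to a Weibull law with rational shape $i/j$, because all derivatives of its density on $(0,\infty)$ lie in $\mathbb R(x^{1/j})f$, which has finite dimension over $\mathbb R(x)$.

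For the exponential and normal laws three observations are enough. The identities below come from the total time on test transform \cite{barlow} and from the zero-bias identity used in \cite{betsch}.

\begin{theorem}
Let $EX^2<\infty$. Then
\[
E\big[(1-X_{1:3})(X_{1:3}+2X_{2:3})\big]\le1,
\]
with equality if and only if $X$ is standard exponential. If in addition $EX=0$, then
\[
E\big[\big(1+X_{1:3}(X_{3:3}-X_{1:3})\big)\big(1+X_{2:3}(X_{3:3}-X_{2:3})\big)\big]\ge0,
\]
with equality if and only if $X$ is standard normal.
\end{theorem}

\textbf{Proof.} Put $H(u)=E\min(X,Q(u))=M_1(u)+(1-u)Q(u)$. Then
\[
3\int_0^1H^2du=E(X_{1:3}^2+2X_{1:3}X_{2:3}),\qquad 6\int_0^1uH\,du=E(X_{1:3}+2X_{2:3}).
\]
So the first expectation equals $1-3\int(H-u)^2du$. The equation $(1-u)M_1'+M_1=u$ with $M_1(0)=0$ has a unique solution, and it gives $Q(u)=-\ln(1-u)$.

The second expectation equals $3\int(u+QM_1-M_2)^2du$, and the integrand vanishes for the standard normal law. Conversely, let it vanish a.e. Then $Q\not\equiv0$, so $M_1<0$ on $(0,1)$, and $Q=(M_2-u)/M_1$ is smooth. Differentiation gives $Q'M_1=-1$. Thus the density satisfies $f(Q)=-M_1$, and so $f'=-xf$. Since $M_1(0)=M_1(1)=0$, the density tends to zero at both ends of the support, which must therefore be $\mathbb R$. \hfill$\Box$

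\subsection{Laws without a finite characterization}

The next lemma reduces the independence of all $M_r$ to a question on single integrals.

\begin{lemma}\label{liouville}
Let $Q$ be analytic on $[v,w]$. Let $\mathbb K$ be a field of real meromorphic functions on $[v,w]$ that contains $\mathbb R$ and $Q$ and is closed under $d/du$. Each of the following conditions implies that the $M_r(v,\cdot)$ are linearly independent over $\mathbb R$.
\begin{itemize}
\item[(i)] For no polynomial $q\neq0$ does $q(Q)$ have a primitive in $\mathbb K$.
\item[(ii)] $u\in\mathbb K$, and for no polynomial $P(u,x)$ that depends on $x$ does $P(u,Q(u))$ have a primitive in $\mathbb K$.
\end{itemize}
\end{lemma}

\textbf{Proof.} We use the following fact from \cite{ddms} and recall its proof. Let $g_i\in\mathbb K$ be analytic, and suppose that no non-trivial real combination of them has a primitive in $\mathbb K$. Then the iterated integrals $I_\emptyset=1$, $I_{\omega i}=\int_v^ug_iI_\omega$ are linearly independent over $\mathbb K$.

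Indeed, take a relation $\sum b_\omega I_\omega=0$ whose longest words are as short as possible, and then as few as possible. Normalize it so that one longest word $\omega_0i_0$ has coefficient $1$. In the differentiated relation, $I_\omega$ has the coefficient $b_\omega'+\sum_ig_ib_{\omega i}$. By minimality all these coefficients vanish. Hence the longest words have constant coefficients, and $\sum_ib_{\omega_0i}g_i=-b_{\omega_0}'$, a contradiction.

Under (i), apply this fact to $g_j=Q^j$, $j\ge0$. Under (ii), apply it to the functions $u^iQ^j$, $i\ge0$, $j\ge1$. Write a word as $r=0^{k_0}j_10^{k_1}\dots j_l0^{k_l}$ with all $j_i\ge1$. With $u_0=v$ and $u_{l+1}=u$,
\[
M_r(v,u)=\int_{v<u_1<\dots<u_l<u}\ \prod_{i=0}^l\frac{(u_{i+1}-u_i)^{k_i}}{k_i!}\prod_{i=1}^lQ(u_i)^{j_i}\,du_1\dots du_l .
\]
For different $(k_0,\dots,k_l)$ the first products are linearly independent polynomials in $u_1,\dots,u_{l+1}$. So a non-trivial relation between the $M_r$ would give a non-trivial relation between the $I_\omega$ with coefficients in $\mathbb R[u]\subset\mathbb K$. \hfill$\Box$

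\begin{theorem}\label{negative}
The lognormal laws, the Gumbel laws and the Weibull laws with irrational shape parameter are not finitely characterized.
\end{theorem}

\textbf{Proof.} By Theorem \ref{necessity}, it is enough to verify a condition of Lemma \ref{liouville}. We use the classical method of integration in finite terms. We parametrize by a variable $t$, and primes denote $d/dt$. In each case the generators of $\mathbb K$ are algebraically independent, since different monomials in them have different orders of growth as $t\to\infty$. Elements of $\mathbb K$ can thus be expanded in formal Laurent series in the last generator and differentiated termwise.

\emph{Lognormal laws.} Here $Q=e^{\mu+\sigma t}$ and $u'=\varphi(t)$, the standard normal density. Take $\mathbb K=\mathbb R(t,Q,\varphi)$. Suppose that $y'=q(Q)\varphi$ for some $y\in\mathbb K$, and let $c_j\ne0$ be a coefficient of $q$. Expand $y$ in powers of $\varphi$, and then of $Q$. The coefficient $z\in\mathbb R(t)$ of $Q^j\varphi$ satisfies $z'+(j\sigma-t)z=c_j$. Then $z$ has no poles, so it is a polynomial, and comparing degrees gives a contradiction. Thus (i) holds.

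\emph{Gumbel and Weibull laws.} For the Gumbel law, $u=e^{-t}$ and $Q$ is an affine function of $\xi=\ln t$. For the Weibull law, $u=1-e^{-t}$ and $Q$ is an affine function of $\xi=t^\gamma$, where $1/\gamma$ is the shape parameter. Take $\mathbb K=\mathbb R(t,\xi,e^{-t})$. For $P$ as in (ii),
\[
P(u,Q)\,u'=\sum_{l\ge1}q_l(\xi)e^{-lt},
\]
where some polynomial $q_l=\sum c_i\xi^i$ has degree $j\ge1$. A primitive in $\mathbb K$ would give $y\in\mathbb R(t,\xi)$ with $y'-ly=q_l(\xi)$. Expand $y=\sum z_i\xi^i$ in decreasing powers of $\xi$, with $z_i\in\mathbb R(t)$.

In the Weibull case, $z_j'+(j\gamma/t-l)z_j=c_j\neq0$. The function $z_j$ has no pole at $t\ne0$. It has none at $0$ either, because $j\gamma$ is not an integer. So it is a polynomial, and by comparing degrees it is a non-zero constant. Then nothing cancels the term $j\gamma z_j/t$.

In the Gumbel case, $z_i'-lz_i+(i+1)z_{i+1}/t=c_i$ for all $i$. The equation $z'=lz$ has no non-zero rational solution. Hence $z_i=0$ for $i>j$ and $z_j=-c_j/l$, so that
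\[
z_{j-1}'-lz_{j-1}=c_{j-1}+\frac{jc_j}{lt}.
\]
The right side has a simple pole, which the left side cannot have. Thus (ii) holds in both cases. \hfill$\Box$

\medskip
The conclusions of this section are collected in Table \ref{tab}.

\begin{table}[ht]\centering
\caption{Existence of a finite characterization by product moments}\label{tab}
\medskip
\begin{tabular}{lcl}
\hline
Distribution&Exists&Theorem\\
\hline
normal, exponential, gamma, beta, inverse Gaussian&yes&\ref{positive}(ii)\\
Student, Cauchy, Fisher, Pareto&yes&\ref{positive}(ii)\\
Laplace, finite normal mixtures&yes&\ref{positive}(i)\\
logistic, Tukey lambda&yes&\ref{positive}(iii)\\
Weibull with rational shape&yes&\ref{positive}(i)\\
Weibull with irrational shape&no&\ref{negative}\\
Gumbel, lognormal&no&\ref{negative}\\
\hline
\end{tabular}
\end{table}

\section{Test Statistics and Local Bahadur Efficiency}\label{sec:tests}

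Let $\Lambda\ge0$ be a moment functional with exponents at most $2d$. Suppose that, among the laws with $EX^{2d}<\infty$, it vanishes exactly at one non-degenerate law $F$. We reject $H_0:G=F$ for large values of $T_n=\Lambda(F_n)$, where $F_n$ is the empirical d.f. If $E_GX^{2d}<\infty$, then $Q_{F_n}\to Q_G$ in $L^{2d}$ almost surely, so $T_n\to\Lambda(G)$. Hence the test is consistent against all such $G\ne F$. If the sample is first standardized to the mean and variance of $F$, we obtain in the same way a consistent invariant test for the location-scale family of $F$.

Now let $F$ be concentrated on $[x_0,x_1]$, with a positive analytic density $f$ there. We call an alternative $G_\theta$ \emph{regular} if it has a density $f\cdot(1+\theta h+o(\theta))$ on $[x_0,x_1]$, where the remainder is uniform, $h$ is bounded and $E_Fh^2>0$. Let $K(G)$ be the Kullback--Leibler divergence of $G$ from $F$, so that $2K(G_\theta)\sim\theta^2E_Fh^2$. If $L_n$ is the attained level of the test, put
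\[
c_T(\theta)=\liminf_{n\to\infty}\Big(-\frac2n\ln L_n\Big),\qquad e(T)=\liminf_{\theta\to0}\frac{c_T(\theta)}{2K(G_\theta)} .
\]
Under $G_\theta$ the first quantity is almost surely constant, by the Hewitt--Savage law. The second is the (lower) local Bahadur efficiency, and $e(T)\le1$ by the Bahadur--Raghavachari inequality (see \cite{bahadur}).

\begin{theorem}
Let such an $F$ satisfy condition (b) of Theorem \ref{main}. Then there are non-negative moment functionals $\Lambda^{(k)}$, $k\ge1$, each vanishing only at $F$, such that for every regular alternative the tests $T_n^{(k)}=\Lambda^{(k)}(F_n)$ satisfy
\[
e(T^{(k)})>0\ \text{ for all }k,\qquad\lim_{k\to\infty}e(T^{(k)})=1 .
\]
\end{theorem}

\textbf{Proof.} Take $\Lambda$ from \eqref{Lambda} and $J$ from Lemma \ref{fredholm}(i). With $D=Q_G-Q_F$, put
\[
\Lambda^+(G)=\Lambda(G)+\sum_{j=0}^J\Big(\int_0^1u^jD\,du\Big)^2 .
\]
For laws on $[x_0,x_1]$ we have $\Lambda^+(G)\le C\|D\|_\infty^2$ and $\|D\|_\infty\le\sup|G-F|/\min f$. By Pinsker's inequality, $\Lambda^+(G)\le2C_0K(G)$ for some $C_0$.

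Under a regular alternative, $D=\theta\eta+o(\theta)$ uniformly, where
\[
\eta(u)=-Q_F'(u)\int_0^uh(Q_F(v))\,dv\not\equiv0 .
\]
Therefore
\[
\liminf_{\theta\to0}\frac{\Lambda^+(G_\theta)}{\theta^2}\ge\gamma:=\|\mathcal L\eta\|_2^2+\sum_{j=0}^J\Big(\int_0^1u^j\eta\,du\Big)^2 .
\]
If $\gamma$ were zero, Lemma \ref{fredholm}(i) would make $\eta$ orthogonal to all polynomials. So $\gamma>0$.

We now add the components of Neyman's smooth test \cite{neyman}. Let $1,\pi_1,\pi_2,\dots$ be the orthonormal polynomials of $F$. Put $z_j=E_G\pi_j(X)$ and
\[
\Lambda^{(k)}(G)=\sum_{j=1}^kz_j^2+\frac1k\Lambda^+(G).
\]
By Jensen's inequality,
\[
K(G)\ge|z|^2-\ln E_F\exp\sum_{j=1}^kz_j\pi_j(X)=\tfrac12|z|^2+O(|z|^3),
\]
and $z\to0$ as $K(G)\to0$. Hence $\Lambda^{(k)}(G)\le2(1+C_0/k+o(1))K(G)$ as $K(G)\to0$.

The functional $\Lambda^{(k)}$ is weakly continuous on the laws on $[x_0,x_1]$. The upper bound in Sanov's theorem thus gives, as $t\downarrow0$,
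\[
\liminf_{n\to\infty}\Big(-\frac2n\ln P_F\{T_n^{(k)}\ge t\}\Big)\ge2\inf\{K(G):\Lambda^{(k)}(G)\ge t\}\ge\frac{t}{1+C_0/k+o(1)} .
\]
Since $T_n^{(k)}\to\Lambda^{(k)}(G_\theta)$ almost surely under $G_\theta$, we conclude that
\[
e(T^{(k)})\ge\frac{\sum_{j=1}^k(E_Fh\pi_j)^2+\gamma/k}{(1+C_0/k)\,E_Fh^2}.
\]
The right side is positive. Since $E_Fh=0$, it tends to one by Parseval's identity. \hfill$\Box$

\end{document}
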